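# A short proof of the learning and generalization asymptotics for the non linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic formulae of Shcherbina and Tirozzi for the learning and generalization errors of the non linear perceptron are derived, under weaker hypotheses, from one lower bound for the Hamiltonian. The proof is elementary and self-contained. One constant in the original statement is corrected.

## 1 Introduction

The perceptron is the simplest neural network used for fitting data. To an input $x\in\mathbf R^n$ it assigns the output $\sigma((w,x))$, where $\sigma$ is a sigmoid function and $w$ is the vector of synaptic weights. Suppose that a "teacher" with weights $w^0$ supplies $M$ noisy examples, and that a "student" draws $w$ from the Gibbs measure of the quadratic error at inverse temperature $\beta$. One asks how well the student reproduces these examples (the learning error) and predicts the next one (the generalization error) as $M\to\infty$.

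The question has been approached in several ways. Vapnik and Chervonenkis [1] bounded the difference between empirical and true errors uniformly over the students. Learning curves of order $1/M$ were found by Seung, Sompolinsky and Tishby [2] and by Amari [3], while Solla and Levin [4] treated the linear perceptron. Watanabe [5] gave $1/M$ expansions for general regular models, with consistency taken as an assumption. Wang and Yang [6] obtained finite-sample bounds of order $(\ln M)/M$ for small $\beta$.

The closest work is that of Shcherbina and Tirozzi [7]. Their theorem covers a non linear $\sigma$, every $\beta$, unbounded weights, and inputs with only four moments. Their argument uses three finite nets, large deviation estimates for two random matrices, a list of inequalities holding with high probability, and a saddle-point expansion to fourth order.

Here the theorem is deduced from the single inequality

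$$H_M(w)-H_M(w^0)\ \ge\ aM\min\{|w-w^0|^2,1\}-Y,\qquad E\{Y^2\}\le \mathrm{const}, \tag{1.1}$$

for the Hamiltonian $H_M$. It holds for all $w$ and all samples. Near $w^0$ it follows from Jensen's inequality on a ball of radius $M^{-1/2}$, and far from $w^0$ from the monotonicity of $\sigma$. The noiseless formulae then follow by dominated convergence, and the noisy ones by Jensen's inequality. No nets, random matrix estimates or correction terms to the Gaussian integral are needed.

The tools have known origins. Controlling Bayesian integrals by a bound such as (1.1) is the strategy of Ibragimov and Has'minskii [8]; see also Yoshida [9], and Spokoiny [10], who proves related bounds when the gradient has exponential moments. Averaging over a ball is an elementary form of the PAC-Bayesian smoothing of Langford and Shawe-Taylor [11], Audibert and Catoni [12] and Oliveira [13]. Counting the subsets cut out by half-spaces goes back to Schläfli and Cover [14], and its use for uniform bounds to [1]. Everything needed is proved below.

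Section 2 contains the model and the theorem. Section 3 derives the theorem from two propositions, which are proved in Section 4.

## 2 Model and results

Fix $n\ge1$, $w^0\in\mathbf R^n$, $\beta>0$ and $t\in\mathbf R$. Let $\sigma:\mathbf R\to(-1,1)$ satisfy

$$\sigma'>0,\qquad |\sigma''|\le\mathrm{const}. \tag{2.1}$$

The inputs $x_1,x_2,\dots$ are independent copies of a random vector $x\in\mathbf R^n$ with

$$E\{|x|^4\}<\infty,\qquad E\{(v,x)^2\}>0\quad\text{for all }v\ne0. \tag{2.2}$$

The noise variables $\eta_1,\eta_2,\dots$ are independent of each other and of the inputs. For some $\lambda>0$ they satisfy

$$E\{\eta_\mu\}=0,\qquad E\{\eta_\mu^2\}=1,\qquad E\{e^{\lambda|\eta_\mu|}\}\le\mathrm{const}. \tag{2.3}$$

Let $\rho\ge0$ be an integrable function on $\mathbf R^n$ which is continuous and positive at $w^0$. The Hamiltonian and the partition function are

$$H_M(w)=\frac12\sum_{\mu=1}^M\big(\sigma((w,x_\mu))-\sigma((w^0,x_\mu))+t\eta_\mu\big)^2,\qquad Z_M=\int\rho(w)e^{-\beta H_M(w)}dw .$$

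Write $\langle\dots\rangle$ for the average with respect to the Gibbs measure $Z_M^{-1}\rho\, e^{-\beta H_M}dw$. The learning and generalization errors are

$$\mathcal L_M(t)=\frac1M\langle H_M\rangle,\qquad \mathcal G_M(t)=-\ln\frac{Z_{M+1}}{Z_M}.$$

**Theorem 1** *As $M\to\infty$,*

$$\begin{aligned}
E\{\mathcal L_M(0)\}&=\frac{n}{2\beta M}+o(M^{-1}),& E\{\mathcal G_M(0)\}&=\frac{n}{2M}+o(M^{-1}),\\
E\{\mathcal L_M(t)\}&=\frac{t^2}{2}+O(M^{-1}),& E\{\mathcal G_M(t)\}&=\frac{\beta t^2}{2}+O(M^{-1}).
\end{aligned} \tag{2.4}$$

**Remark 1.** The hypotheses of [7] imply those above. There the components of $x$ are independent, centred and have no atom at $0$, so their covariance matrix is diagonal and positive definite, as (2.2) requires. Independence of the noise from the inputs is implicit in [7]. The conditions of [7] on $\sigma$ at infinity and on the derivatives of $\rho$ are not needed.

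**Remark 2.** In [7] the leading term of $E\{\mathcal G_M(0)\}$ is printed as $n\beta/(2M)$. Theorem 1 shows that this is correct only for $\beta=1$. The extra factor enters between formulae (3.23) and (3.24) of [7], where the covariance of the Gaussian weight $\exp\{-\frac\beta2(\tilde A\tilde w,\tilde w)\}$ is taken to be $\tilde A^{-1}$ instead of $(\beta\tilde A)^{-1}$. The other three formulae are exactly those of [7].

## 3 Proof of Main Results

Throughout, $M$ is large, and $c,C$ denote positive non-random constants independent of $M$, which may change from line to line. We use the variable $v=w-w^0$ and put $\rho_0(v)=\rho(w^0+v)$ and $d(v)=\min\{|v|,1\}$. Fix $\delta\in(0,1)$ such that $\frac12\rho_0(0)\le\rho_0(v)\le2\rho_0(0)$ for $|v|\le\delta$. Define

$$f_\mu(v)=\sigma((w^0+v,x_\mu))-\sigma((w^0,x_\mu)),\qquad h_\mu=\tfrac12f_\mu^2+t\eta_\mu f_\mu,$$

$$V=\sum_{\mu=1}^Mh_\mu=V_0+tR,\qquad V_0=\frac12\sum_{\mu=1}^Mf_\mu^2,\qquad R=\sum_{\mu=1}^M\eta_\mu f_\mu .$$

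Then $H_M=V+\frac{t^2}2\sum_{\mu\le M}\eta_\mu^2$. Hence the Gibbs measure is proportional to $\rho_0e^{-\beta V}dv$ and, with $h=h_{M+1}$,

$$E\{\mathcal L_M(t)\}=\frac{t^2}2+\frac1ME\{\langle V\rangle\},\qquad E\{\mathcal G_M(t)\}=\frac{\beta t^2}2-E\{\ln\langle e^{-\beta h}\rangle\}. \tag{3.1}$$

Since $\sigma$ and $\sigma''$ are bounded, so is $\sigma'$. Thus

$$|f_\mu(v)|\le\min\{2,\,C|x_\mu||v|\}\le C(1+|x_\mu|)\,d(v). \tag{3.2}$$

Since $\sigma$ is increasing,

$$|f_\mu(v)|\ge|f_\mu(v/|v|)|\qquad(|v|\ge1). \tag{3.3}$$

It follows that the function $k(v)=E\{h_\mu(v)\}=\frac12E\{f_\mu(v)^2\}$ satisfies

$$c\,d(v)^2\le k(v)\le C\,d(v)^2. \tag{3.4}$$

Indeed, (3.2) gives the upper bound. By (3.3) it suffices to check the lower bound for $|v|\le1$. There the mean value theorem gives $2k(v)\ge E\{m(x)^2(v,x)^2\}$, where $m(x)=\min\{\sigma'(s):|s|\le(|w^0|+1)|x|\}>0$. This quadratic form is positive definite by (2.2).

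**Proposition 1** *There are a constant $a>0$, independent of $t$, and a function $W_t\ge0$ of the first $M$ examples, such that $E\{W_t^2\}\le C$ and*

$$V(v)\ge2aM|v|^2-W_t\quad(|v|\le1),\qquad\int\rho_0e^{-\beta V}dv\ge cM^{-n/2}e^{-\beta W_t}. \tag{3.5}$$

**Proposition 2** *Let $R^*=\sup_{v\in\mathbf R^n}|R(v)|$ and $y_+=\max\{y,0\}$. Then $E\{(R^*-\varepsilon M)_+^2\}\to0$ for every $\varepsilon>0$.*

For $|v|\ge1$, inequality (3.3) and Proposition 1 with $t=0$ give

$$V(v)\ge V_0(v/|v|)-|t|R^*\ge2aM-W_0-|t|R^*.$$

Put $Y=Y_M=1+W_t+W_0+(|t|R^*-aM)_+$ and $U=V+Y$. Combining the regions $|v|\le1$ and $|v|\ge1$, we obtain (1.1):

$$U(v)\ge aM\,d(v)^2\quad\text{for all }v,\qquad E\{Y^2\}\le C. \tag{3.6}$$

Splitting the integral at $|v|=\delta$, we get

$$\int\rho_0e^{-\beta U/2}dv\le2\rho_0(0)\int e^{-\beta aM|v|^2/2}dv+e^{-\beta aM\delta^2/2}\int\rho_0\,dv\le CM^{-n/2}.$$

On the other hand, $\int\rho_0e^{-\beta U}dv\ge cM^{-n/2}e^{-2\beta Y}$ by (3.5). Dividing, and then using Jensen's inequality and $Y\ge1$, we find

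$$\langle e^{\beta U/2}\rangle\le Ce^{2\beta Y},\qquad\langle U\rangle\le CY. \tag{3.7}$$

**The case $t=0$.** The inequality $-\ln y\ge1-y$ and Jensen's inequality give

$$\langle1-e^{-\beta h}\rangle\le-\ln\langle e^{-\beta h}\rangle\le\beta\langle h\rangle .$$

The last example is independent of the Gibbs measure. So, with $\tilde k(v)=\beta^{-1}E\{1-e^{-\beta h(v)}\}\ge0$,

$$\beta E\{\langle\tilde k\rangle\}\le E\{\mathcal G_M(0)\}\le\beta E\{\langle k\rangle\}.$$

In view of this and (3.1), the first line of (2.4) follows if we prove

$$E\{\langle\varphi_M\rangle\}\to\frac n{2\beta}\qquad\text{for each of }\ \varphi_M=V,\ Mk,\ M\tilde k. \tag{3.8}$$

Consider the positive definite quadratic form $q(u)=\frac12E\{\sigma'((w^0,x))^2(u,x)^2\}$. Taylor's formula and (3.2) give

$$\big|f_\mu(v)^2-\sigma'((w^0,x_\mu))^2(v,x_\mu)^2\big|\le C|v|^3|x_\mu|^3,\qquad 0\le k-\tilde k\le\tfrac\beta2E\{h^2\}\le C|v|^4 .$$

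Apply the strong law of large numbers to $|x_\mu|^3$ and to the entries of $\sigma'((w^0,x_\mu))^2x_\mu x_\mu^T$. It shows that almost surely, for all three choices of $\varphi_M$,

$$\varphi_M(u/\sqrt M)\to q(u)\qquad\text{for every }u\in\mathbf R^n. \tag{3.9}$$

Also $0\le\varphi_M\le CU$, by (3.4) and (3.6).

Fix $K>0$ and a sequence of examples for which (3.9) holds. For those $M$ with $Y_M\le K$,

$$(1+\varphi_M)e^{-\beta V}\le Ce^{\beta K}(1+U)e^{-\beta U}\le Ce^{\beta K}e^{-\beta aMd^2/2}.$$

Multiply the numerator and the denominator of $\langle\varphi_M\rangle=\int\rho_0\varphi_Me^{-\beta V}dv\big/\int\rho_0e^{-\beta V}dv$ by $M^{n/2}$. The contributions of $|v|>\delta$ tend to zero, because $\rho_0$ is integrable. In the region $|v|\le\delta$ substitute $v=u/\sqrt M$. Both integrands are then at most $Ce^{\beta K}e^{-\beta a|u|^2/2}$. By dominated convergence, along these $M$ (if there are infinitely many),

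$$\langle\varphi_M\rangle\to\frac{\int q\,e^{-\beta q}du}{\int e^{-\beta q}du}=-\frac{\partial}{\partial\beta}\ln\Big(\beta^{-n/2}\int e^{-q}du\Big)=\frac n{2\beta}.$$

Thus $\Delta_M=|\langle\varphi_M\rangle-n/(2\beta)|$ satisfies $\Delta_M\mathbf 1_{\{Y_M\le K\}}\to0$ almost surely. Moreover $\Delta_M\le CY_M$ by (3.7). Bounded convergence and (3.6) now give

$$\limsup_{M\to\infty}E\{\Delta_M\}\le C\limsup_{M\to\infty}E\{Y_M\mathbf 1_{\{Y_M>K\}}\}\le C/K,$$

with $C$ independent of $K$. Letting $K\to\infty$ proves (3.8).

**The case of arbitrary $t$.** By (3.7), $|\langle V\rangle|\le\langle U\rangle+Y\le CY$. So (3.1) gives the formula for $\mathcal L_M(t)$.

For $\mathcal G_M(t)$, note that (3.2) gives $|h|\le\xi d\le\xi$, where $\xi=C(1+|\eta_{M+1}|)(1+|x_{M+1}|)$ and $E\{\xi^4\}\le C$. Let $\psi(s)=\ln\langle e^{-sh}\rangle$ for $0\le s\le\beta$. Then $\psi(0)=0$, $\psi'(0)=-\langle h\rangle$, and $\psi''(s)$ is the variance of $h$ for the average

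$$\langle\dots\rangle_s=\frac{\langle\dots e^{-sh}\rangle}{\langle e^{-sh}\rangle}.$$

This average has density at most $e^{2\beta\xi}$ with respect to the Gibbs measure. Hence $\langle e^{\beta U/2}\rangle_s\le Ce^{2\beta(Y+\xi)}$ by (3.7), and $\langle U\rangle_s\le C(Y+\xi)$ by Jensen's inequality. By (3.6),

$$0\le\psi''(s)\le\xi^2\langle d^2\rangle_s\le\frac{C\xi^2(Y+\xi)}M .$$

The right-hand side does not depend on $s$, and its expectation is $O(M^{-1})$. Taylor's formula for $\psi$ therefore yields

$$-E\{\psi(\beta)\}=\beta E\{\langle h\rangle\}+O(M^{-1})=\beta E\{\langle k\rangle\}+O(M^{-1}).$$

Finally, $0\le\langle k\rangle\le C\langle U\rangle/M\le CY/M$. Together with (3.1), this gives the last formula of (2.4) and completes the proof of Theorem 1. ∎

## 4 Auxiliary results

From (2.3) and the inequality $e^y\le1+y+y^2e^{|y|}$ we get a constant $\kappa$ such that, for all $\mu$,

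$$E\{e^{s\eta_\mu}\}\le e^{\kappa s^2}\qquad(|s|\le\lambda/2). \tag{4.1}$$

**Proof of Proposition 1**

By (3.4) we can choose $a>0$, independent of $t$, with $k(v)\ge12a|v|^2$ for $|v|\le2$. Choose $b\in(0,1]$ with $2b|t|\le\lambda/2$ and $\kappa bt^2\le1/4$. Integrate first over $\eta_\mu$, using (4.1) and $|f_\mu|\le2$, and then use $e^{-y}\le1-y/2$ on $[0,1]$. This gives

$$E\{e^{-bh_\mu(v)}\}\le E\{e^{-bf_\mu(v)^2/4}\}\le1-bk(v)/4\le e^{-3ab|v|^2}\qquad(|v|\le2).$$

By independence, $E\{e^{-bV(v)}\}\le e^{-3abM|v|^2}$ for these $v$. Let $\mathcal B=\{z\in\mathbf R^n:|z|\le M^{-1/2}\}$; its volume $|\mathcal B|$ is a constant multiple of $M^{-n/2}$. Put

$$J=\frac1{|\mathcal B|}\int_{|v|\le2}e^{b(2aM|v|^2-V(v))}dv,\qquad\text{so that}\qquad E\{J\}\le\frac1{|\mathcal B|}\int e^{-abM|v|^2}dv=C. \tag{4.2}$$

The Hessian of $h_\mu$ is $\big(\sigma'^2+(f_\mu+t\eta_\mu)\sigma''\big)x_\mu x_\mu^T$, and its norm is at most $C(1+|\eta_\mu|)|x_\mu|^2$. In Taylor's formula for $V(v+z)$ the linear term has zero mean over $z\in\mathcal B$. Hence, for every $v$,

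$$\Big|\frac1{|\mathcal B|}\int_{\mathcal B}V(v+z)\,dz-V(v)\Big|\le D,\qquad D=\frac CM\sum_{\mu=1}^M(1+|\eta_\mu|)|x_\mu|^2. \tag{4.3}$$

By (2.2) and (2.3), $E\{D^2\}\le C$.

Let $|v|\le1$. Then $|v+z|\le2$ for $z\in\mathcal B$, and the mean of $|v+z|^2$ over $\mathcal B$ is at least $|v|^2$. So (4.3) and Jensen's inequality give

$$e^{b(2aM|v|^2-V(v)-D)}\le\frac1{|\mathcal B|}\int_{\mathcal B}e^{b(2aM|v+z|^2-V(v+z))}dz\le J .$$

This proves the first inequality of (3.5) with $W_t=D+b^{-1}\ln(1+J)$. Since $\ln^2(1+J)\le J$, we have $E\{W_t^2\}\le C$ by (4.2).

For the second inequality take $M\ge\delta^{-2}$. Jensen's inequality and (4.3) at $v=0$, where $V(0)=0$, give

$$\int\rho_0e^{-\beta V}dv\ge\frac{\rho_0(0)}2\int_{\mathcal B}e^{-\beta V}dv\ge\frac{\rho_0(0)}2|\mathcal B|\,e^{-\beta D}\ge cM^{-n/2}e^{-\beta W_t}.$$

∎

**Proof of Proposition 2**

Condition on the inputs; the bounds below do not depend on them. Consider the sets

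$$S(w,y)=\{\mu\le M:\sigma((w,x_\mu))>y\},\qquad w\in\mathbf R^n,\ |y|<1.$$

Since $\sigma$ is increasing, $S(w,y)=\{\mu:(w,x_\mu)>r\}$ for some real $r$ different from all the numbers $(w,x_\mu)$. The $M$ hyperplanes $\{(w,r):(w,x_\mu)=r\}$ cut $\mathbf R^{n+1}$ into open regions, and the region containing the pair $(w,r)$ determines this set.

Now $M$ hyperplanes cut $\mathbf R^j$ into at most $(M+1)^j$ regions. Indeed, by induction the first $M-1$ produce at most $M^j$ regions. They cut the last hyperplane into at most $M^{j-1}$ pieces, each of which adds one region, and $M^j+M^{j-1}\le(M+1)^j$. So there are at most $(M+1)^{n+1}$ distinct sets $S(w,y)$.

Write $\eta(S)=\sum_{\mu\in S}\eta_\mu$, and let $T$ be the maximum of $|\eta(S)|$ over these sets. The identity $\sigma(s)+1=\int_{-1}^1\mathbf 1_{\{\sigma(s)>y\}}dy$ gives

$$R(v)=\int_{-1}^1\big[\eta(S(w^0+v,y))-\eta(S(w^0,y))\big]dy,$$

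so $R^*\le4T$. Bound $e^{T/\sqrt M}$ by the sum of $e^{\pm\eta(S)/\sqrt M}$ over all the sets and both signs. Then (4.1) with $s=\pm M^{-1/2}$ gives

$$E\{e^{R^*/(4\sqrt M)}\}\le E\{e^{T/\sqrt M}\}\le2(M+1)^{n+1}e^\kappa .$$

Applying $y_+^2\le2e^y$ to $y=(R^*-\varepsilon M)/(4\sqrt M)$, we conclude that

$$E\{(R^*-\varepsilon M)_+^2\}\le CM^{n+2}e^{-\varepsilon\sqrt M/4}\to0 .$$

∎

## References

[1] V.N. Vapnik, A.Ya. Chervonenkis: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280, 1971.

[2] H.S. Seung, H. Sompolinsky, N. Tishby: Statistical mechanics of learning from examples. Phys. Rev. A **45**, 6056–6091, 1992.

[3] S.-I. Amari: A universal theorem on learning curves. Neural Networks **6**, 161–166, 1993.

[4] S.A. Solla, E. Levin: Learning in linear neural networks: the validity of the annealed approximation. Phys. Rev. A **46**, 2124–2130, 1992.

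[5] S. Watanabe: Equations of states in statistical learning for a nonparametrizable and regular case. arXiv:0906.0211, 2009.

[6] C. Wang, Y. Yang: PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

[7] M. Shcherbina, B. Tirozzi: Generalization and learning error for non linear perceptron. Math. Comput. Modelling **35**, 2002.

[8] I.A. Ibragimov, R.Z. Has'minskii: Statistical Estimation: Asymptotic Theory. Springer, 1981.

[9] N. Yoshida: Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460, 2021.

[10] V. Spokoiny: A penalized exponential risk bound in parametric estimation. arXiv:0903.1721, 2009.

[11] J. Langford, J. Shawe-Taylor: PAC-Bayes and margins. Advances in Neural Information Processing Systems **15**, 2002.

[12] J.-Y. Audibert, O. Catoni: Robust linear least squares regression. Ann. Statist. **39**, 2766–2794, 2011.

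[13] R.I. Oliveira: The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[14] T.M. Cover: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers **EC-14**, 326–334, 1965.
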